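# The Growth of Formula Progression under Polarity-preserving Simplification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Formula progression monitors an LTL formula by rewriting it after each observed state, and relies on a simplifier to keep the result manageable. We ask how short the best simplifier can keep it. Formulae are measured as trees, and the number of atomic propositions is unrestricted. The simplifier may use any temporal reasoning, but may not introduce literals absent from the monitored formula. For a formula of length $n$ and a trace of length $m$, we show that the worst-case length is $m^{\Theta(\log n)}$ when $\log^2 n\le m\le n^{O(1)}$, and $m^{\Theta(\log n/\log\log m)}$ when $(\log n)^{1+\varepsilon}\le\log m\le n$. Between these ranges we determine the exponent up to a factor $O(\log\log n)$. The lower bounds use only conjunction, disjunction and *eventually*. The upper bounds hold for all of LTL, but do not come with an efficient algorithm.

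## 1 Introduction

A runtime monitor for Linear-time Temporal Logic (LTL) sees only a finite prefix of a behaviour. In the three-valued logic LTL$_3$ [BLS11], it reports a verdict once all continuations of that prefix agree. *Formula progression* [BK96] implements such a monitor without building an automaton: it maintains a formula describing what is still required of the future.

Amjad, van Glabbeek and O'Connor [AGO24] prove progression sound and complete for LTL$_3$, given a simplifier that recognises every tautology and absurdity. They leave the simplifier abstract. On the size of the formulae, they record both that simplification works well in practice [BF12, OW22] and that exponential examples exist [RH05]. Those examples, however, use exponentially long traces. This leaves room for a stronger theorem, in which a sufficiently good simplifier keeps the formula polynomial in the lengths of the specification and the observation.

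We show that this fails for every *polarity-preserving* simplifier, meaning one that introduces no new literals, however much time it is given. A formula of length $n$ can be forced to length $n^{\Omega(\log n)}$ within $n$ steps. We also show that nothing worse can be forced in that time. For much longer traces the answer changes, by a factor $\log\log m$ in the exponent, and we again give matching bounds.

We define the problem in Section 2. In Section 3 we prove the upper bounds, by a communication protocol that exploits the planarity of LTL evaluation. In Section 4 we construct the hard formulae, using the rank method from monotone circuit complexity. Section 5 combines the two, and Section 6 compares the result with earlier work and explains the restriction on simplifiers.

## 2 Formula Progression

We write formulae in negation normal form:
$$\varphi,\psi ::= \top\mid\bot\mid p\mid\neg p\mid\varphi\land\psi\mid\varphi\lor\psi\mid\bigcirc\varphi\mid\varphi\,\mathcal U\,\psi\mid\varphi\,\mathcal R\,\psi$$
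A *state* is a set of atomic propositions, and formulae have their usual semantics on infinite sequences of states. We abbreviate $\top\,\mathcal U\,\varphi$ to $\Diamond\varphi$. The formulae $p$ and $\neg p$ are *literals*. The *length* $|\varphi|$ is the number of nodes in the syntax tree. Logarithms are to base two.

A *residual* of $\varphi$ after a finite trace $t$ is a formula $\psi$ such that, for all infinite traces $u$,
$$u\models\psi\iff tu\models\varphi .$$
Progression computes a residual, and continues to do so if a simplifier replaces the current formula by an equivalent one after each step. The LTL$_3$ verdict is true when the residual is valid, and false when it is unsatisfiable [AGO24].

A residual is *polarity-preserving* if all its literals occur in $\varphi$. We use the same term for a simplifier that produces only such residuals. Progression itself introduces no literals. Neither do constant folding, absorption, distributivity, identities such as $\Diamond\Diamond\psi\equiv\Diamond\psi$, or the replacement of tautologies and absurdities by constants.

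Let $s(\varphi,t)$ be the least length of a polarity-preserving residual, and define
$$s(n,m)\triangleq\max\{s(\varphi,t)\mid |\varphi|\le n,\ |t|\le m\}.$$
No polarity-preserving simplifier beats $s(\varphi,t)$. The simplifier that always returns a shortest permitted formula attains it, and also sends all tautologies to $\top$ and all absurdities to $\bot$.

Throughout, $n,m\ge2$, and we write $\nu=\log n$ and $\mu=\log m$.

## 3 Short Residuals

Fix a formula $\varphi$ of length at most $n$ and a trace $t=t_0\dots t_{m-1}$.

### 3.1 The Evaluation Graph

A *vertex* is a pair $(\psi,x)$, where $\psi$ is a node of the syntax tree and $0\le x\le m$. It lies *over* $\psi$, its *time* is $x$, and its *depth* is that of $\psi$.

Given a Boolean $y_\psi$ for each node, we assign values to vertices. The vertex $(\psi,m)$ has value $y_\psi$. For $x<m$, constants and literals are evaluated in $t_x$, the connectives $\land$ and $\lor$ act on values at time $x$, and
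$$
\begin{aligned}
(\bigcirc\alpha,x)&=(\alpha,x+1),\\
(\alpha\,\mathcal U\,\beta,x)&=(\beta,x)\lor\big((\alpha,x)\land(\alpha\,\mathcal U\,\beta,x+1)\big),\\
(\alpha\,\mathcal R\,\beta,x)&=(\beta,x)\land\big((\alpha,x)\lor(\alpha\,\mathcal R\,\beta,x+1)\big).
\end{aligned}
$$
Each vertex has an edge to each of the at most three vertices used to define it.

The value $f(y)$ of $(\varphi,0)$ is a monotone function of $y$. If each $y_\psi$ records whether $u\models\psi$, then $f(y)$ records whether $tu\models\varphi$. Substituting $\psi$ for $y_\psi$ in a monotone Boolean formula for $f$ therefore gives a polarity-preserving residual.

We obtain this formula from the game of Karchmer and Wigderson [KW90]. Alice holds an input with $f=1$ and Bob one with $f=0$. They must agree on a variable that is 1 for Alice and 0 for Bob. If a deterministic protocol achieves this with $b$ bits, then $f$ has a monotone formula of depth at most $b$. Hence
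$$s(\varphi,t)\le 2^b(n+1).\tag{1}$$
If $f$ is constant, then $\top$ or $\bot$ is already a residual.

A *branch* is a path in the syntax tree starting at its root. A *row* consists of the vertices over one node with times in an interval. A *column* consists of the vertices over a branch at one time. Rows and columns are both called *lines*.

**Theorem 1 (Crossing).** *Let $v_1,v_2,v_3$ be distinct vertices in this order on a line. Let $P_1,P_3$ be paths from $v_0$ to $v_1,v_3$ respectively. If the depth or the time of a vertex $w$ is at most that of $v_0$, then every path $Q$ from $w$ to $v_2$ meets $P_1\cup P_3$.*

*Proof.* All three paths lie over one branch. In coordinates (depth, time), they are lattice paths with steps $(1,0)$, $(0,1)$ and $(1,1)$. These steps are symmetric in the two coordinates, so we may assume the line is a row, with $v_1$ earliest. We picture time as increasing to the right.

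Consider two disjoint lattice paths that start at a common depth and end at a common depth. At each depth, each occupies an interval. If the first enters some depth weakly to the left of the second, its interval lies strictly to the left, so it enters the next depth weakly to the left again. Thus a path that starts weakly left of another and ends strictly right of it must meet it.

If $w$ is no deeper than $v_0$, take the part of $Q$ from the depth of $v_0$ onwards. It meets $P_1$ if it starts weakly left of $v_0$, and $P_3$ otherwise. If $w$ is deeper than $v_0$, it is no later than $v_0$. Then $Q$ starts weakly left of the part of $P_1$ from the depth of $w$ onwards, and so meets it. ∎

### 3.2 Configurations

A *1-path* is a path whose vertices all have value 1 for Alice. A *0-path* is one whose vertices all have value 0 for Bob. A vertex is *disputed* if it is 1 for Alice and 0 for Bob. By monotonicity, every disputed vertex before time $m$ has a disputed successor. The players want a disputed vertex at time $m$.

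A *configuration* consists of:

- a public set $V$ of vertices and a public vertex $w\in V$;
- a set $P\subseteq V$, held by Alice, that is a union of at most two 1-paths;
- a 0-path $Q$ in $V$ starting at $w$, held by Bob.

Let $A$ be the set of vertices reachable from $P$ by 1-paths in $V$. Let $B$ be the set reachable from $w$ by 0-paths in $V$, and let $C=A\cap B$. We require three invariants:

- **(I1)** Every path in $V$ from $w$ to the end of $Q$ meets $P$.
- **(I2)** Every vertex of $P$, and hence of $A$, has depth or time at least that of $w$.
- **(I3)** Every disputed successor of a vertex of $C$ lies in $V$, and hence in $C$.

Initially $V$ contains all vertices, $w=(\varphi,0)$ and $P=Q=\{w\}$.

By (I1), $C$ is nonempty. By (I3), it contains a disputed vertex at time $m$. The players have therefore won once $V$ lies over a single node.

Every operation below leads from a configuration to a configuration, and none enlarges $V$, $A$ or $B$. In particular, (I3) is preserved whenever $V$ is unchanged or is intersected with a set closed under successors.

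### 3.3 Probes and Cuts

Deciding whether two arbitrary sets intersect takes many bits. The next theorem avoids this cost: whenever there are many possible meeting places on a line, planarity lets Alice abandon most of them. We pad lines with dummy entries to a length $2^L$ with $L\ge1$.

**Theorem 2 (Probing).** *Divide a line $\Lambda$ into $2^i$ equal intervals, where $i\le L$. With $O(i)$ bits, and without changing $V$ or $w$, the players can reach a configuration with a public list of at most seven intervals covering $C\cap\Lambda$. If $i=L$, the list is exactly $C\cap\Lambda$. Either $P$ and $Q$ are unchanged, or all the paths forming them end on $\Lambda$.*

*Proof.* Start with the whole line, and repeat the following step $i$ times. Halve each listed interval. Bob *marks* those halves, at most fourteen, that meet $B$. Say that a vertex of $A$ *touches* an interval if a 1-path in $V$ leads from the vertex into the interval.

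If no vertex of $A$ touches three marked intervals, then $A$ meets at most four, since it is generated by at most two vertices.

Otherwise Alice picks $v_0\in A$ that touches at least three marked intervals, while none of its successors in $A$ does. Then $v_0$ touches at most $3\cdot2+1=7$ of them. She chooses three, replaces $P$ by 1-paths in $V$ from $v_0$ into the outer two, and names the middle one. Bob replaces $Q$ by a 0-path in $V$ from $w$ into the middle one. Invariant (I2) is inherited from $A$, and Theorem 1 gives (I1). The new $A$ is generated by $v_0$.

In both cases, Alice announces the marked intervals that meet $A$, and these form the new list. Each listed interval meets both $A$ and $B$, which proves the claim for $i=L$. ∎

For a node $\chi$, let $D_\chi$ be the set of vertices over $\chi$ or its descendants. For a time $r$, let $D_r$ be the set of vertices with time at least $r$. Both sets are closed under successors.

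**Theorem 3 (Splitting).** *Let $D$ be $D_\chi$ or $D_r$. The players can reach one of two outcomes:*

- *Inside: $V\subseteq D$, and $Q$ is a final segment of the old $Q$.*
- *Outside: $V$ is unchanged, $P$ and $Q$ avoid $D$, and $Q$ is an initial segment of the old $Q$.*

*This takes $O(1)$ bits, plus the name of the vertex at which $Q$ enters $D$ from outside, if it does.*

*Proof.* If $Q$ avoids $D$, Bob says so and Alice removes the vertices of $D$ from $P$. No path to the end of $Q$ meets $D$, so (I1) is preserved.

Otherwise let $z$ be the first vertex of $Q$ in $D$, which Bob names unless $z=w$. Alice says whether some path in $V$ from $w$ to $z$ avoids $P$, except possibly at $z$.

**Such a path exists.** By (I1), every path in $V$ from $z$ to the end of $Q$ meets $P$. Replace $w$ by $z$, and intersect $V$, $P$ and $Q$ with $D$. Invariant (I2) holds because either $z=w$, or $z$ has the least depth (for $D_\chi$) or time (for $D_r$) of any vertex in $D$.

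**No such path exists.** Then $z\ne w$, and every path in $V$ from $w$ to the predecessor of $z$ on $Q$ meets $P$. Bob ends $Q$ at that predecessor. Now $Q$ avoids $D$, and we proceed as above. ∎

Combining a split with a probe lets the players shrink $V$ in either outcome.

**Theorem 4 (Cutting).**

1. *Row cut. Suppose a public interval $I$ contains the times of all vertices of $V$ over $\chi$. With $O(1+\log|I|)$ bits, the players can achieve $V\subseteq D_\chi$ or $V\cap D_\chi=\emptyset$. If no vertex of $C$ lies over $\chi$, and $Q$ is contained in or disjoint from $D_\chi$, then $O(1)$ bits suffice.*
2. *Column cut. Let $K$ be a public union of at most $k$ branches, and $r$ a public time. With $O(k\nu)$ bits, the players can achieve one of two outcomes. Either $V\subseteq D_r$, with $Q$ a single vertex or a final segment of the old $Q$, or all vertices of $V$ over $K$ have time less than $r$.*

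*Proof.* For a row cut, let $D=E=D_\chi$, and let $\Lambda$ be the row over $\chi$ with times in $I$. For a column cut, let $D=D_r$, let $E$ be the part of $D$ over $K$, and let $\Lambda$ be the part of $E$ at time $r$. This $\Lambda$ is a union of at most $k$ columns, each of length at most $n$. In both cases, every edge within $V$ that enters $E$ ends in $\Lambda$. For columns, this holds because $K$ is closed under ancestors.

Split at $D$. If the outcome is inside, we are done. Otherwise probe each line of $\Lambda$ in turn, down to single vertices. If some probe finds $v\in C\cap\Lambda$, set $w=v$ and $P=Q=\{v\}$, and intersect $V$ with $D$.

If no probe finds a vertex, then $C\cap\Lambda=\emptyset$. Remove $E$ from $V$, $P$ and $Q$. Invariant (I2) is unaffected, and we check the other two.

**(I3)** A disputed successor of a vertex in the new $C$ lies in the old $C$. It is therefore not in $\Lambda$, and so not in $E$.

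**(I1)** Before the removal, each path forming $P$ or $Q$ avoided $D$ or ended on $\Lambda$. It therefore loses only a final segment within $\Lambda$, and $w\notin D$ survives. The segment lost by $Q$ is disjoint from $P$, as $C\cap\Lambda=\emptyset$. Take a path in the new $V$ from $w$ to the new end of $Q$, and append this segment. The result meets the old $P$, necessarily before the segment. So the path meets the new $P$.

Under the extra hypotheses in part 1, the split names no vertex and the probe can be omitted. ∎

### 3.4 Amortisation

Row cuts alone give a protocol of $O(\nu\mu)$ bits. Each of them, however, searches the whole trace afresh. On long traces, column cuts are much cheaper than row cuts, and we can use them to share one search among several row cuts.

**Theorem 5 (Amortised row cut).** *Let $K$ be a union of at most $k$ branches, and let $\chi\in K$. Let $I$ be a public interval, of length a power of two, containing the times of all vertices of $V$ over $K$. The players can achieve $V\subseteq D_\chi$ or $V\cap D_\chi=\emptyset$, and replace $I$ by another such interval $I'\subseteq I$, using $O(k\nu+\log(|I|/|I'|))$ bits.*

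*Proof.* Put $c=\lceil k\nu\rceil$. If $|I|\le2^c$, use an ordinary row cut. Otherwise divide $I$ into $2^c$ equal *blocks*. We show that $O(c)$ bits either complete the cut or let us replace $I$ by a block. Repeating this proves the theorem.

Probe the row over $\chi$ to obtain at most seven blocks covering its intersection with $C$. For each listed block $[l,r)$, make column cuts at $l$ and $r$. If all vertices of $V$ over $K$ now have times in one listed block, replace $I$ by that block. Otherwise none has a time in a listed block, and so no vertex of $C$ lies over $\chi$.

Call $Q$ *settled* if it is contained in or disjoint from $D_\chi$. Once $Q$ is settled, Theorem 4 completes the cut in $O(1)$ bits. If it is not settled, it enters $D_\chi$ at a vertex over $\chi$. Bob names the block $[l,r)$ containing the time of that vertex, and the players split at $D_l$.

**Outside.** Now $Q$ ends before time $l$, so it is settled.

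**Inside.** Now $V\subseteq D_l$. Make a column cut at $r$. In its first outcome, $Q$ is a single vertex or starts after the old path entered $D_\chi$, so it is settled. In its second outcome, we replace $I$ by $[l,r)$.

We have used one probe costing $O(c)$, one block name, one split and at most fifteen column cuts. The total is $O(c)$. ∎

**Theorem 6 (Upper bound).** *For $2\le m\le2^n$,*
$$\log s(n,m)=O\!\left(\frac{\nu\mu}{\log(2+\mu/\nu)}\right).$$

*Proof.* The players keep a public connected set $S$ of nodes over which $V$ lies. A binary tree with $|S|\ge2$ nodes has an edge whose removal leaves two parts of at most $3|S|/4$ nodes each. In each *round*, the players choose such an edge by a fixed rule and make a row cut at its lower end $\chi$. They then replace $S$ by the part over which $V$ lies. They win after $O(\nu)$ rounds.

If $\mu<4\nu$, ordinary row cuts cost $O(\nu\mu)$ in total, as required.

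Otherwise put $j=\lfloor\frac12\log(\mu/\nu)\rfloor$, and group the rounds into *epochs* of $j$ rounds. At the start of an epoch, fewer than $2^j$ nodes could be chosen as $\chi$ during it. Let $K$ be the union of the branches to those nodes, and reset $I$ to an interval of length $O(m)$ containing all times. Use Theorem 5 for every round of the epoch. The logarithmic terms telescope, so the epoch costs
$$O(j2^j\nu+\mu)=O(\mu).$$
Since $\mu\le n$, we have $j=O(\nu)$, so there are $O(\nu/j)$ epochs. Shorter traces cost no more, and (1) gives the result. ∎

## 4 Long Residuals

### 4.1 Rank Ratios

We identify an input of a Boolean function with its set of true variables. Let $f$ be monotone, with families of inputs $(\sigma_a)_{a\in X}$ and $(\sigma'_b)_{b\in Y}$ on which it is 1 and 0 respectively. Each variable $y$ determines a rectangle
$$R_y\triangleq\{a\mid y\in\sigma_a\}\times\{b\mid y\notin\sigma'_b\}.$$
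We say $f$ has *ratio* $\rho$ if there are such families and a nonzero real $X\times Y$ matrix $M$ with $\operatorname{rank}M|_{R_y}\le(\operatorname{rank}M)/\rho$ for every $y$.

The *composition* $f\diamond f'$ replaces each variable of $f$ by a copy of $f'$ on fresh variables. The first part of the next theorem is due to Razborov [Raz90]. The second uses the product construction of Karchmer, Raz and Wigderson [KRW95].

**Theorem 7 (Ratios).** *Let $f$ and $f'$ have ratios $\rho$ and $\rho'$.*

1. *Every monotone formula for $f$ has at least $\rho$ occurrences of variables.*
2. *The composition $f\diamond f'$ has ratio $\rho\rho'$.*

*Proof.* For part 1, suppose a monotone formula with $i$ occurrences of variables is true on $X'\subseteq X$ and false on $Y'\subseteq Y$. We claim that $\operatorname{rank}M|_{X'\times Y'}\le i(\operatorname{rank}M)/\rho$. For a constant, the rectangle is empty. For a variable $y$, it lies within $R_y$. A disjunction partitions $X'$ between its operands, a conjunction partitions $Y'$, and rank is subadditive. The claim follows by induction, and we apply it to $X\times Y$.

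For part 2, the variables of the composition are pairs $(y,y')$. Given chosen true inputs of $f$ and $f'$, make $(y,y')$ true exactly when both components are true. Given chosen false inputs, make it false exactly when both are false. By monotonicity, these are true and false inputs of $f\diamond f'$. The rectangle of $(y,y')$ is the product of $R_y$ and $R_{y'}$, so the tensor product of the two matrices has the required ranks. ∎

We construct matrices by the method of Pitassi and Robere [PR17, PR18]; see also [RMN+20]. Write $[q]=\{1,\dots,q\}$. For $a,b\in[q]^k$, define $z=z(a,b)\in\{0,1\}^k$ by $z_i=1$ iff $a_i<b_i$.

**Theorem 8 (Ratios from polynomials).** *Let $X=Y=[q]^k$, and let $F$ be a multilinear real polynomial in $z_1,\dots,z_k$ of degree $k$. Suppose that on each $R_y$, the value $F(z)$ agrees with a polynomial in $z$ of degree at most $k-d$. Then $f$ has ratio*
$$\Big(\sum_{i\ge d}\binom ki(q-1)^{-i}\Big)^{-1}.$$

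*Proof.* Set $M(a,b)=F(z(a,b))$. Let $G$ be the $q\times q$ matrix of the relation $<$, which has rank $q-1$ and last row zero. Let $J$ be the all-ones matrix. A multilinear monomial of degree $k-i$ gives a tensor product of $k-i$ copies of $G$ and $i$ copies of $J$. Hence
$$\operatorname{rank}M|_{R_y}\le\sum_{i\ge d}\binom ki(q-1)^{k-i}.$$
Let $\Delta$ be the operator subtracting the last row from every row. Then $\Delta G=G$ and $\Delta J=0$, so $\Delta^{\otimes k}M$ is a nonzero multiple of $G^{\otimes k}$. Thus $\operatorname{rank}M\ge(q-1)^k$. ∎

### 4.2 Templates

To make a short formula compute a hard function, we put much of the function's description into the trace.

A *template* for $f$ consists of a formula $\theta$ and a finite trace $\tau$. The formula is built with $\land$, $\lor$ and $\Diamond$ from the variables of $f$ and some *clock* propositions. The trace uses only the clock propositions. We require the following property. Suppose that in an infinite trace the clocks spell out $\tau$ on one stretch and are false elsewhere, and that the variables have constant values $y$ on that stretch. Then $\theta$ has value $f(y)$ at every position up to and including the start of the stretch.

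**Theorem 9 (Nesting).** *If a function of ratio $\rho$ has a template $(\theta,\tau)$, then for every $e\ge1$,*
$$s\big(3|\theta|^e,\ e|\tau|\big)\ge\rho^e.$$
*The witnessing formula uses only $\land$, $\lor$, $\Diamond$ and unnegated propositions.*

*Proof.* Nest $\theta$ inside itself $e$ levels deep, replacing each variable by its own copy of the next level. Use a separate set of clocks for each level. Replace each variable at the last level by $\Diamond p$, for a fresh proposition $p$. The resulting formula $\varphi$ has length at most $3|\theta|^e$.

Let $t=\tau_1\cdots\tau_e$, where $\tau_i$ is $\tau$ written with the clocks of level $i$, and level 1 is outermost. Let $\sigma$ be any set of the fresh propositions. On $t\sigma^\omega$, each $\Diamond p$ is constant, and is true iff $p\in\sigma$. Working outwards, each copy at level $i$ is constant up to the start of $\tau_i$, where it computes $f$ of its arguments. So $t\sigma^\omega\models\varphi$ iff the $e$-fold composition of $f$ is true on $\sigma$.

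A polarity-preserving residual $\psi$ contains no negation. On a constant trace, $\bigcirc\beta$, $\alpha\,\mathcal U\,\beta$ and $\alpha\,\mathcal R\,\beta$ all agree with $\beta$. Make these replacements in $\psi$, and replace the clocks by $\bot$. This gives a monotone Boolean formula for the composition, no longer than $\psi$. Theorem 7 now gives $|\psi|\ge\rho^e$. ∎

### 4.3 The Parity Template

Our first template has a short formula and a long trace. It is based on the Tseitin parity contradictions, with a polynomial that follows Grigoriev's degree argument [Gri98].

We use the existence of cubic expanders [Bol88]: there is $\delta>0$ such that, for all large even $N$, some 3-regular graph on $N$ vertices has $|\partial U|\ge3\delta|U|$ for every vertex set $U$ with $|U|\le N/2$. Here $\partial U$ is the set of edges leaving $U$.

**Theorem 10 (Parity template).** *For every sufficiently large multiple $k$ of three, some function of ratio $2^k$ has a template with $|\theta|=O(k)$ and $|\tau|=2^{O(k)}$.*

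*Proof.* Take such a graph with $k=3N/2$ edges, and let $q=1+\lceil4^{1/\delta}\rceil$. View $a\in[q]^k$ as a labelling of the edges, and write $a|_v$ for its restriction to the three edges at $v$. For each graph vertex $v$ and each $\alpha\in[q]^3$, take a variable $y_{v,\alpha}$ and a clock $c_{v,\alpha}$. Define
$$f=\bigvee_{a\in[q]^k}\ \bigwedge_v y_{v,a|_v},\qquad
\theta=\Diamond\bigwedge_v\bigvee_\alpha(c_{v,\alpha}\land y_{v,\alpha}).$$
Let $\tau$ list the states $\{c_{v,a|_v}\mid v\text{ a vertex}\}$, one for each $a$. This is a template of the stated size.

Define the parity at $v$ as $\pi_v=\pm\prod_{i\ni v}(1-2z_i)$, where $i$ ranges over the edges at $v$, and the minus sign is used for exactly one vertex. Then $\prod_v\pi_v=-1$ for every $z$.

Let $\sigma_a$ consist of the variables $y_{v,a|_v}$, so that $f(\sigma_a)=1$. Let $\sigma'_b$ contain $y_{v,\alpha}$ iff comparing $\alpha$ with $b|_v$ gives $\pi_v=1$. The parities cannot all be 1, so $f(\sigma'_b)=0$. On the rectangle of $y_{v,\alpha}$ we have $\pi_v=-1$.

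Let $F$ be the multilinear polynomial that agrees on $\{0,1\}^k$ with
$$\prod_{i=1}^k(1-2z_i)\sum_{|U|\le N/2}\ \prod_{v\in U}\pi_v .$$
The term for $U$ equals $\pm\prod_{i\notin\partial U}(1-2z_i)$, which has degree $k-|\partial U|$. Only $U=\emptyset$ gives degree $k$, so $F$ has degree $k$.

Where $\pi_v=-1$, the terms for $U$ and $U\cup\{v\}$ cancel whenever $v\notin U$ and $|U|<N/2$. All remaining terms have $|U|=N/2$, and so have degree at most $k-\delta k$. The sum in Theorem 8 is therefore at most $2^k(q-1)^{-\delta k}\le2^{-k}$. ∎

### 4.4 The Staircase Template

For short traces, a chain of eventualities does better. The underlying search problem is a form of the crossing problem of Brânzei and Nisan [BN19]. The polynomial is the degree certificate for the induction principle [BP98], in the pebbling form of [RMNR21].

**Theorem 11 (Staircase template).** *For every $d\ge1$, some function of ratio $2^{d^2}$ has a template with $|\theta|,|\tau|=2^{O(d)}$.*

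*Proof.* Put $k=2^d$, $q=2k^2+1$ and $\ell=kq/2+1$. Take variables $y_{j,x}$ and clocks $c_x$, for $1\le j\le\ell$ and $0\le x<\ell$. With $\beta_j=\bigvee_x(c_x\land y_{j,x})$, define
$$f=\bigvee_{x_1\le\dots\le x_\ell}\ \bigwedge_j y_{j,x_j},\qquad
\theta=\Diamond(\beta_1\land\Diamond(\beta_2\land\dots\land\Diamond\beta_\ell)).$$
Together with $\tau=\{c_0\}\cdots\{c_{\ell-1}\}$, this is a template of the stated size.

**Inputs.** For $a\in[q]^k$, define a nondecreasing step function $g_a$ on $\{0,\dots,\ell\}$. It starts at 0 and has $k/2$ jumps. The $r$th jump occurs at argument $rq+1-a_{2r-1}$ and goes to the value $(r-1)q+a_{2r}$. Let $\sigma_a=\{y_{j,g_a(j)}\mid1\le j\le\ell\}$, so that $f(\sigma_a)=1$.

Let $\bar g_b$ agree with $g_b$, except that $\bar g_b(\ell)=\ell$. Let $\sigma'_b$ omit exactly those $y_{j,x}$ with $\bar g_b(j-1)\le x<\bar g_b(j)$. A witness for $f(\sigma'_b)=1$ would satisfy $x_j\ge\bar g_b(j)$ for all $j$, by induction. This is impossible for $j=\ell$, so $f(\sigma'_b)=0$.

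**Rectangles.** Set $z_0=0$ and $z_{k+1}=1$. We show that each rectangle has an index $i$ with $z_i=0$ and $z_{i+1}=1$ throughout. On the rectangle of $y_{j,x}$ we have
$$\bar g_b(j-1)\le x=g_a(j)<\bar g_b(j).$$
If $j=\ell$, this gives $a_k\ge b_k$, so $i=k$ works. Otherwise let $(r-1)q<j\le rq$. The $r$th jump of $g_b$ then occurs at $j$, and there are two cases.

- If $x\le(r-1)q$, the $r$th jump of $g_a$ occurs later, so $z_{2r-1}=1$. The left inequality gives $z_{2r-2}=0$.
- If $x>(r-1)q$, that jump occurs no later, so $z_{2r-1}=0$. The right inequality gives $z_{2r}=1$.

**Pebbling.** A *move* adds $i+1$ to a set $T\subseteq[k]$ or removes it, and is allowed when $i=0$ or $i\in T$. Let $\mathcal T$ be the family of sets reachable from $\emptyset$ without ever exceeding $d$ elements. All elements of such sets are less than $2^d$ [CDG01], and we recall the induction on $d$. The case $d=0$ is trivial.

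Let $i$ be the least element of a nonempty $T\in\mathcal T$, and reverse the moves leading to $T$. Until $i$ is first removed, the elements below $i$ form a play from $\emptyset$ with at most $d-1$ elements. This play reaches $i-1$ unless $i=1$, so $i\le2^{d-1}$. Hence every member of $\mathcal T$ has at most $d-1$ elements above $2^{d-1}$. Shifted down by $2^{d-1}$, these elements again follow the rules, so they are less than $2^{d-1}+2^{d-1}$. In particular, no member of $\mathcal T$ contains $k$.

**Polynomial.** Let
$$F=\sum_{T\in\mathcal T}(-1)^{|T|}\prod_{l\in[k]\setminus T}z_l ,$$
which has degree $k$. Where $z_k=0$, it vanishes. Now suppose $z_i=0$ and $z_{i+1}=1$ with $i<k$. A term survives only if $i=0$ or $i\in T$. Adding or removing $i+1$ cancels these terms in pairs, except for some with $|T|=d$. What remains has degree at most $k-d$. The sum in Theorem 8 is therefore at most $\sum_{i\ge d}(2k)^{-i}\le2^{-d^2}$. ∎

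## 5 The Growth Rate

**Theorem 12 (Growth of polarity-preserving residuals).** *There are constants $c_1,c_2>0$ such that, for all large $n$ and all $m$ with $\log^2n\le m\le2^n$,*
$$c_1\left(\nu\min(\nu,\mu)+\frac{\nu\mu}{\log\mu}\right)\ \le\ \log s(n,m)\ \le\ c_2\,\frac{\nu\mu}{\log(2+\mu/\nu)}.$$
*In particular, for fixed $\kappa\ge1$ and $\varepsilon>0$:*

- *$s(n,m)=m^{\Theta(\log n)}$ when $\log^2n\le m\le n^\kappa$;*
- *$s(n,m)=m^{\Theta(\log n/\log\log m)}$ when $(\log n)^{1+\varepsilon}\le\log m\le n$.*

*Proof.* The upper bound is Theorem 6.

For the lower bound, take a template of ratio $\rho$ with $|\theta|\le n/3$ and $|\tau|\le\sqrt m$. Set $e=\lfloor\log(n/3)/\log|\theta|\rfloor$. Then $1\le e\le\nu\le\sqrt m$, so Theorem 9 gives
$$\log s(n,m)=\Omega\!\left(\frac{\nu\log\rho}{\log|\theta|}\right).$$
Both $\nu$ and $\mu$ tend to infinity with $n$. Theorem 10 supplies such a template when $k$ is a small constant multiple of $\mu$, since $\mu\le n$. This gives $\Omega(\nu\mu/\log\mu)$. Theorem 11 supplies one when $d$ is a small constant multiple of $\min(\nu,\mu)$. This gives $\Omega(\nu\min(\nu,\mu))$.

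In the first listed range, $\mu/\nu$ is bounded. In the second, $\mu/\nu\ge\mu^{\varepsilon/(1+\varepsilon)}$, so $\log(2+\mu/\nu)=\Theta(\log\mu)$. The bounds therefore match in both. ∎

For $\nu\le\mu\le\nu^2$, the two bounds on $\log s(n,m)$ differ by a factor $O(\log\log n)$, and we do not know the exact order throughout that range. For $m\ge2^n$ we have $s(n,m)=2^{\Theta(n)}$. The lower bound is the case $m=2^n$, and the upper bound comes from writing the function $f$ of Section 3.1 in monotone disjunctive normal form.

## 6 Discussion

### 6.1 Lower Bounds for Monitors

Roşu and Havelund [RH05] show that LTL monitors can need $2^{\Omega(\sqrt n)}$ bits of memory. Kupferman and Rosenberg [KR10] sharpen the related bounds for deterministic automata. These arguments count inequivalent residuals, so they apply to every representation. However, there are at most $2^{nm}$ traces of length $m$ over $n$ propositions, so such counting cannot force a size beyond $O(nm)$.

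We know of no earlier lower bound for optimally simplified progression that is superpolynomial in $n+m$. Recent treatments continue to quote exponential worst cases [AGO26, WKMM26]. Theorem 6 limits when these can be forced: $s(n,m)=2^{\Omega(n)}$ requires $m=2^{\Omega(n)}$.

### 6.2 Path Checking

The closest predecessor of Section 3 is the theorem of Kuhtz and Finkbeiner [KF12] that LTL path checking lies in $\mathrm{AC}^1(\mathrm{logDCFL})$. The idea of combining planarity along a branch with a balanced decomposition of the syntax tree is theirs. Bundala and Ouaknine [BO14] develop the connection with planar circuits further, and obtain $\mathrm{AC}^1$ for the unary fragment.

Unfolding the circuits for full LTL gives residuals of length $2^{O(\log^3(n+m))}$, with no guarantee on polarity. Theorem 6 reduces the cube to a square, preserves polarity, and saves a further factor on long traces. It is an existence result, whereas those papers give algorithms.

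### 6.3 Negation and Sharing

The evaluation graph is a circuit of size $O(nm)$. With shared subformulae, there is therefore always a polarity-preserving residual of that size. Theorem 12 shows that no amount of polarity-preserving rewriting on trees can replace sharing.

The same observation explains the restriction on simplifiers. If $\mathrm P\subseteq\mathrm{NC}^1/\mathrm{poly}$, every such circuit has an equivalent Boolean formula of polynomial size, possibly using negation. Residuals of length polynomial in $n+m$ would then always exist. Extending our lower bound to all simplifiers would thus prove $\mathrm P\not\subseteq\mathrm{NC}^1/\mathrm{poly}$. Our bound does not cover decision diagrams or exclusive-or normal forms.

## 7 Conclusion

We have determined the worst-case length of formula progression under the best polarity-preserving simplifier, up to a constant factor in the exponent, in two ranges of trace length. The completeness theorem of [AGO24] can be accompanied by a quasi-polynomial bound on formula length, but for these simplifiers it cannot be accompanied by a polynomial one.

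Three questions remain open: the exact exponent between the two ranges, the growth rate over a fixed set of propositions, and whether the residuals of Theorem 6 can be constructed in time polynomial in the bound on their length.
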